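# Refutability and Mind Changes for Inductive Inference of Laws with Real Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scientific law is a formula with unknown real constants. We study machines that receive interval data about a continuous function, whose domain is dense in a known definable open set. In the limit, the machine must name the first of finitely many laws that the function satisfies, or refute them all. The laws are first-order definable from a library of total recursive real-valued functions.

We prove that every such question with at most $d$ parameters per law has a machine making at most $d+1$ mind changes if and only if the library generates an o-minimal structure whose definable functions have recursive growth bounds. For every other library, no finite bound works even for $d=1$. For the libraries that qualify, machines need no more mind changes than noncomputable methods. The result covers exp, log, arctan, erf and the gamma function on the positive axis, with no bound on the parameters and no unproved conjecture. For a finite qualifying library, machines meeting the bound can be computed from the questions exactly when the first-order theory is decidable.

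## 1. Introduction

A scientist who proposes a law wants to learn from measurements whether it holds. Measurements have error bounds, and the constants in the law are unknown. A bad fit can therefore be blamed on the constants, while an excellent fit may come from a law that is false.

In the framework of Gold [7], Mukouchi and Arikawa [19] argued that machine discovery depends on the ability to refute a whole hypothesis space. They showed that rich spaces of formal languages can be refuted. Hirowatari and Arikawa [9] developed inductive inference of recursive real-valued functions from interval data. Hirowatari, Hirata, Miyahara and Arikawa [10] added refutability and reliability to that model, and asked for a real-valued version of the refutability of [19].

The machines of [9, 10] converge to a program for the target, so they cannot treat the continuum of functions described by one law. We keep their data, but let a conjecture be the name of a law. Targets need not be recursive. Two difficulties then arise.

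The first is topological. The function $xe^x$ is a limit of sums of two exponentials but is not such a sum, so data with generic error bounds never refute that law. Many neural network architectures behave in the same way [20]. Statistical model selection often excludes this situation. For example, Gassiat and van Handel [6] assume that the truth lies outside the closure of the smaller model. We allow a refutation to be withdrawn, and we count mind changes.

The second is computational. To refute a law, a machine must exclude an unbounded set of parameters in finite time. Exact training of sigmoid networks is equivalent to the existential theory of the real exponential field [8], which is known to be decidable only under a conjecture such as Schanuel's [16]. Miller [18] isolates a similar obstacle for quasianalytic functions on compact boxes.

We determine exactly when both difficulties can be overcome. Call a library of total recursive real-valued functions *tame* if it generates an o-minimal structure in which every definable function has a recursive growth bound. Every library falls under one of three cases (Theorem 3).

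| Library | Arbitrary methods | Machines |
|---|---|---|
| Tame | $d+1$ mind changes suffice | $d+1$ mind changes suffice |
| O-minimal, not tame | $d+1$ mind changes suffice | Some law with $d=0$ cannot be decided in the limit |
| Not o-minimal | No finite bound for $d=1$ | No finite bound for $d=1$ |

The bound $d+1$ is sharp, and it depends neither on the number of competing laws nor on their length. It gives a precise form to Popper's idea [21] that the number of free parameters measures how hard a theory is to test. We do not know whether the middle case occurs.

For tame libraries, we also show that machines are optimal question by question (Theorem 1). A law is refutable in the sense of [19] exactly when it is closed in the topology of the data (Theorem 2). These machines contain finite information depending on the question, and Theorem 4 describes when that information can be found effectively.

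We use three earlier ideas. The description of mind changes by iterated boundaries or derived sets is classical; see Kelly [11], Apsītis [1], and Luo and Schulte [15]. The definability of Hausdorff limits goes back to Marker and Steinhorn [17], and we use the version of Lion and Speissegger [14]. Obtaining complements from closures is the idea of Charbonnel [3] and Wilkie [24].

From the last idea we derive our main computational tool: over a tame library, every definable set has a recursive distance function (Lemma 5). The proof uses neither smoothness nor model completeness. Its uniform version decides the first-order theory in the limit, which for exp alone can also be extracted from [16].

## 2. Recursive Real-Valued Functions and Definable Sets

Let $N$ and $R$ denote the natural and real numbers. We write $|z|$ for the maximum norm, $\mathrm{cl}$ for closure, and $\emptyset'$ for the halting problem. A *box* is a product of nondegenerate compact intervals with rational endpoints.

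A function $R^m\to R$ is *recursive* if it is computable in the usual sense of computable analysis [23]. Such functions are continuous. They are effectively closed under composition and under minimization or maximization over a box.

**Definition 1** A *library* $L$ is a set of total recursive functions $R^m\to R$, of any arities. Put $R_L=(R,<,+,\cdot,L)$. *Definable* means first-order definable in $R_L$ without parameters. The library is *o-minimal* if every subset of $R$ definable with real parameters is a finite union of points and intervals.

Partial and nonsmooth operations enter through definitions. Division, square roots and $\max$ are always definable, and $\log$ is definable from $\exp$.

**Definition 2** An o-minimal library is *tame* if for every definable $\varphi:R\to R$ there is a recursive $\rho:N\to N$ with $\varphi(k)\le\rho(k)$ for all $k\in N$. It is *uniformly tame* if it is finite and there is one recursive $\tau$ such that $\rho$ can always be taken to be $\tau$ plus a constant.

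For o-minimal structures we use monotonicity, cell decomposition, curve selection and dimension theory, as in [4]. We single out three facts. The first two also hold for sets defined with parameters.

- **(O1)** If $X\ne\emptyset$ is definable, then $\dim(\mathrm{cl}\,X\setminus X)<\dim X$. Consequently, a definable subset of $X$ of the same dimension has nonempty interior relative to $X$.
- **(O2)** A definable subset of $R^m$ with empty interior is nowhere dense and has dimension less than $m$.
- **(O3)** Every nonempty definable set contains a definable point.

We also use the main theorem of Lion and Speissegger [14], for o-minimal $R_L$.

- **(H)** Let $A\subseteq R^m\times R^l$ be bounded and definable, with closed fibers $A_a$, and let $A'$ be its projection to $R^m$. There is a compact definable $B\subseteq R^M\times R^l$, with projection $B'\subseteq R^M$, such that every nonempty $A_a$ equals some $B_b$, the map $b\mapsto B_b$ is continuous on $B'$ in the Hausdorff metric, and $\dim B'\le\dim A'$.

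In [14] the definition of $B$ may use parameters. The listed properties are first-order conditions on those parameters, so (O3) removes them.

## 3. Inductive Inference of Laws with Real Parameters

Fix a nonempty definable open set $D\subseteq R^n$, where $n\ge1$.

**Definition 3** A *target* is a continuous function $h:S\to R$, where $S$ is a dense subset of $D$. Let $G(h)$ be the closure of its graph. We identify targets with the same $G(h)$, and write $\mathcal Y$ for the set of targets.

Thus targets may have poles and jumps. Two targets defined on all of $D$ are identified only if they are equal. The data are those of [10].

**Definition 4** An *example* of $h$ is a box in $R^{n+1}$ that meets its graph. The example is *proper* if its interior meets the graph. A *presentation* of $h$ is a sequence $w_1,w_2,\ldots$ of examples in which each point of the graph lies in arbitrarily small examples.

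Every target has a presentation by proper examples. Every presentation of $h$ has the following property.

- **(P)** A closed set $X$ meets all the boxes $w_t$ if and only if $G(h)\subseteq X$.

We give $\mathcal Y$ the topology generated by the sets $\{h\mid w\text{ is a proper example of }h\}$, for boxes $w$. It has a countable base, and uniform convergence implies convergence in $\mathcal Y$.

**Definition 5** A *law with $d$ parameters* is a set $\mathcal F\subseteq\mathcal Y$ whose members have as graphs the nonempty fibers $\Gamma_\theta$ of a definable set $\Gamma\subseteq R^d\times R^{n+1}$. A *question* is a finite list $\mathcal F_1,\ldots,\mathcal F_k$ of laws. Its *answer* $a(h)$ is the least $i$ with $h\in\mathcal F_i$, or the refutation symbol $\bot$ if there is none.

**Definition 6** A *method* maps finite sequences of boxes to $\{1,\ldots,k,\bot,?\}$. An *inductive inference machine* (IIM) is a recursive method.

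1. A method *answers* a question if, on every presentation of every target $h$, its output is eventually always $a(h)$.
2. Its *mind changes* on a presentation are the changes in its output sequence after all symbols $?$ are deleted.
3. A method *refutes* a law $\mathcal F$ if, on every presentation of every target $h$, it outputs $\bot$ at some time exactly when $h\notin\mathcal F$.

Condition 3 is the refutation requirement of Mukouchi and Arikawa [19].

**Definition 7** Given a question, put $H_0=\mathcal Y$ and
$$H_{j,i}=\{h\in H_j\mid a(h)=i\},\qquad H_{j+1}=\bigcup_{i\ne i'}\bigl(\mathrm{cl}\,H_{j,i}\cap\mathrm{cl}\,H_{j,i'}\bigr),$$
where $i,i'$ range over $\{1,\ldots,k,\bot\}$. The *rank* of the question is $\sup\{j\in N\mid H_j\ne\emptyset\}$.

The sets $H_j$ are closed and decreasing. The set $H_{j+1}$ consists of the points of $H_j$ at which the restriction of $a$ to $H_j$ is not locally constant.

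## 4. Examples and Properties of Laws

### 4.1 Lower Bounds

The first lemma is the standard argument for forcing mind changes [11].

**Lemma 1** *Fix a question.*

1. *If $H_m\neq\emptyset$, every method answering the question makes at least $m$ mind changes on some presentation.*
2. *Let $A_0,\ldots,A_m\subseteq\mathcal Y$ be nonempty, with $A_l\subseteq\mathrm{cl}\,A_{l+1}$ for $l<m$. If $a$ is constant on each set and differs on consecutive sets, then $H_m\ne\emptyset$.*

*Proof.* (1) Present some $h\in H_m$ by proper examples until the method outputs $a(h)$. The targets for which these examples are proper form a neighborhood of $h$. If $m>0$, it contains some $h'\in H_{m-1}$ with a different answer. Continue with a proper presentation of $h'$, and repeat down to $H_0$.

(2) Downward induction on $l$ gives $A_l\subseteq H_{m-l}$. □

**Example 1** On $(0,1)$, let $\mathcal F$ consist of the polynomials $\theta_0+\cdots+\theta_{d-1}x^{d-1}$ whose number of nonzero coefficients has the parity of $d$. For $l\le d$, let $A_l$ be the polynomials of degree less than $d$ with exactly $l$ nonzero coefficients. Let $A_{d+1}$ be the polynomials of degree $d$. By Lemma 1, the question $(\mathcal F)$ needs $d+1$ mind changes.

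**Example 2** On $(0,1)$, the law $\sum_{i=1}^k a_ie^{b_ix}$ has $2k$ parameters. Let $E_l$ be the sums with exactly $l$ distinct exponents and nonzero coefficients. Let $E_l'$ consist of the functions $f+\varepsilon xe^{bx}$, where $f\in E_l$, $b$ is an exponent of $f$, and $\varepsilon\ne0$. These functions violate the law, by linear independence. Clearly $E_l\subseteq\mathrm{cl}\,E_l'$, and difference quotients give $E_l'\subseteq\mathrm{cl}\,E_{l+1}$. The chain $E_1,E_1',\ldots,E_k,E_k'$ forces $2k-1$ mind changes.

### 4.2 Distance Functions of Definable Sets

In this subsection $L$ is tame. A statement marked *uniformly* asserts in addition that, if $L$ is uniformly tame, a program for the output can be computed from the input with oracle $\emptyset'$.

For $X\subseteq R^m$, put $\delta_X(z)=\min(1,\mathrm{dist}(z,X))$, with $\delta_\emptyset=1$.

**Lemma 2** *Let $u(z,t)$ be definable, recursive, and monotone in $t\ge0$. Suppose that it converges pointwise to a continuous function $v(z)$ as $t\to\infty$. Then $v$ is definable and recursive, uniformly.*

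*Proof.* Definability is clear. By Dini's theorem, for real $k\ge1$ the number
$$\varphi(k)=\inf\{t\ge0\mid |u(z,t)-v(z)|\le1/k\text{ for all }|z|\le k\}$$
is finite. The function $\varphi$ is definable, so some recursive $\rho$ exceeds it on the positive integers. Then $u(z,\rho(k))$ approximates $v(z)$ within $1/k$ for $|z|\le k$.

In the uniform case, consider the following condition on $c\in N$:
$$|u(z,t)-u(z,\tau(k)+c)|\le1/k$$
for all integers $k\ge1$ and $t\ge\tau(k)+c$, and all rational $z$ with $|z|\le k$. By monotonicity it holds for large $c$. Its failure is semidecidable, so $\emptyset'$ finds a $c$ satisfying it. For any such $c$, the function $u(z,\tau(k)+c)$ is the required approximation. □

Call $X\subseteq R^m$ *represented* if $X=\{z\mid\exists y\ \Phi(z,y)=0\}$ for a definable recursive function $\Phi$, where $y$ is a tuple of real variables. Represented sets are effectively closed under adding or permuting coordinates and under projection. Products and sums of squares give closure under union and intersection.

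**Lemma 3** *If $X$ is represented, then $\delta_X$ is recursive, uniformly. Hence $\mathrm{cl}\,X$ and its complement are represented.*

*Proof.* Let $Z$ be the zero set of $\Phi$. The function
$$\min\Bigl(1,\ \min_{|e|\le1}\bigl(|e|+t\,|\Phi(p+e)|\bigr)\Bigr)$$
is nondecreasing in $t\ge0$ and at most $\delta_Z(p)$. If its limit were some $\lambda<\delta_Z(p)$, an accumulation point of the minimizers would give a zero of $\Phi$ within distance $\lambda$ of $p$. So the limit is $\delta_Z(p)$, and $\delta_Z$ is recursive by Lemma 2.

Next, $\min_{|y|\le1}\delta_Z(z,ty)$ decreases to $\delta_X(z)$, and Lemma 2 applies again. The equations $\delta_X(z)=0$ and $y\,\delta_X(z)=1$ give the two representations. □

**Lemma 4** *The complement of a represented set is represented, uniformly.*

*Proof.* We use induction on $\dim X$. The case $X=\emptyset$ is trivial. Otherwise put
$$\Psi(z,t)=\min_{|y|\le1}|\Phi(z,ty)|,\qquad X_t=\{z\mid\Psi(z,t)=0\}\quad(t\ge0).$$
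The closed sets $X_t$ increase to $X$. The set
$$Y=\{(z,s)\mid z\in\mathrm{cl}\,X,\ s>0,\ \Psi(z,1/s)\ne0\}$$
is represented, by Lemma 3. So is $B=\{z\mid\delta_Y(z,0)=0\}$. We have
$$\mathrm{cl}\,X\setminus X\subseteq B\subseteq\mathrm{cl}\,X.$$

We claim that $\dim B<\dim X$. Otherwise (O1) shows that $B\cap X$ has the dimension of $\mathrm{cl}\,X$, and hence contains a nonempty set $U$ open in $\mathrm{cl}\,X$. The locally compact space $U$ is covered by the closed sets $X_t$ with $t\in N$. By Baire's theorem, some $X_t$ with $t\geq1$ contains a nonempty relatively open $U'\subseteq U$. Then $Y$ has no point $(z,s)$ with $z\in U'$ and $s<1/t$. Thus $U'\cap B=\emptyset$, a contradiction.

By induction, the complement of $B\cap X$ is represented. Hence so is
$$R^m\setminus X=(R^m\setminus\mathrm{cl}\,X)\cup\bigl(B\setminus(B\cap X)\bigr).$$
For uniformity, the recursion only has to recognize the empty set. The oracle can do this, since $X\ne\emptyset$ exactly when $\delta_X(z)<1$ for some rational $z$. □

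**Lemma 5** *For every definable set $X$, the function $\delta_X$ is recursive, uniformly in a formula for $X$. If $L$ is uniformly tame, the theory of $R_L$ is decidable with oracle $\emptyset'$.*

*Proof.* Terms define recursive functions. So equations are represented, and $s<t$ is represented by $(t-s)y^2=1$. By Lemma 4 and induction on formulas, every definable set is represented. Now apply Lemma 3. For a sentence $\psi$ and $X=\{z\in R\mid\psi\}$, the value $\delta_X(0)$ is $0$ if $\psi$ is true and $1$ otherwise. □

### 4.3 Compact Parametrization of a Question

In this subsection $L$ is only assumed to be o-minimal. Fix a question whose laws have at most $d$ parameters, and let $\mathcal F$ be their union.

Apply $x\mapsto x/(1+|x|)$ to every coordinate. This definable homeomorphism translates boxes effectively in both directions. We may therefore assume that all graphs lie in $(-1,1)^{n+1}$. We now take $G(h)$ to be the closure in $J=[-1,1]^{n+1}$. It is compact, and its projection to $R^n$ contains $D$.

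Call a compact set $X\subseteq J$ *thin* if it has at most one point over each $x$ in some dense open subset of $D$.

**Lemma 6** *Let $X$ be thin and $G(h)\subseteq X$. If $Z\subseteq X$ is compact and its projection contains $D$, then $G(h)\subseteq Z$. In particular, $X$ contains $G(h)$ for at most one target $h$.*

*Proof.* Let $U$ witness thinness, and let $S$ be the domain of $h$. For $x\in S\cap U$, the point of $Z$ over $x$ must be $(x,h(x))$. These points are dense in $G(h)$, because $S\cap U$ is dense in $S$ and $h$ is continuous. For the last statement, take $Z=G(h')$ and use symmetry. □

**Lemma 7** *There are a compact definable set $C\subseteq[-1,1]^M$ with $\dim C\le d$, and a definable Hausdorff-continuous family $(X_c)_{c\in C}$ of thin sets, with the following properties. Every $G(f)$ with $f\in\mathcal F$ occurs in the family, and the parameters $c$ of these sets are dense in $C$.*

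*Proof.* Parametrize the sets $G(f)$ by a bounded copy of the disjoint union of the parameter sets of the laws. Apply (H), and rescale $B'$ into $[-1,1]^M$. Let $P$ be the set of $b$ with $B_b=G(f)$ for some $f\in\mathcal F$. Put $C=\mathrm{cl}\,P$ and $X_c=B_c$. Only thinness remains to be shown.

Fix $c\in C$. By curve selection there is a curve $\gamma:(0,1]\to P$, definable with parameters, with $\gamma(s)\to c$ as $s\to0$. Write $Z_s=X_{\gamma(s)}$. Each $Z_s$ has dimension $n$, and $\{0\}\times X_c$ lies in the frontier of $\{(s,z)\mid 0<s\le1,\ z\in Z_s\}$. Hence $\dim X_c\le n$ by (O1).

Let $\Sigma$ be the set of $(s,x)\in(0,1]\times D$ such that $Z_s$ has more than one point over $x$. A set $G(f)$ has exactly one point over each element of the domain of $f$. So every fiber $\Sigma_s$ has dimension less than $n$, by (O2). Thus $\dim\Sigma\le n$, and the closed set $\Sigma_0=\{x\mid(0,x)\in\mathrm{cl}\,\Sigma\}$ has dimension less than $n$.

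Suppose that $X_c$ is not thin. Cell decomposition gives a box $\beta\subseteq D\setminus\Sigma_0$ over which $X_c$ is a union of $r\ge2$ disjoint continuous graphs. Choose disjoint open neighborhoods of these graphs.

For small $s$, the part of $Z_s$ over $\beta$ is a compact graph. It is therefore the graph of a continuous function on $\beta$, and is connected. Since $Z_s\to X_c$, for small $s$ this part lies in the union of the $r$ neighborhoods. It also meets each of them, as we see from the points over the center of $\beta$. This contradicts connectedness. □

For a target $h$ and a set $H$ of targets, put
$$C(h)=\{c\in C\mid G(h)\subseteq X_c\},\qquad C(H)=\bigcup_{h\in H}C(h).$$
By Lemma 6 the sets $C(h)$ are pairwise disjoint. Let $\mathcal Y^*=\{h\mid C(h)\ne\emptyset\}$.

**Lemma 8** *For $H\subseteq\mathcal Y^*$ and $h\in\mathcal Y$,*
$$h\in\mathrm{cl}\,H\iff C(h)\cap\mathrm{cl}\,C(H)\ne\emptyset.$$
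*In particular, $\mathcal Y^*=\mathrm{cl}\,\mathcal F$.*

*Proof.* Let $h_m\to h$ with $h_m\in H$. Choose $c_m\in C(h_m)$, and pass to a subsequence with $c_m\to c$. Each point of $G(h)$ is a limit of points of $G(h_m)\subseteq X_{c_m}$. Hence $c\in C(h)$.

Conversely, let $c_m\in C(h_m)$ with $h_m\in H$ and $c_m\to c\in C(h)$. Along a subsequence, $G(h_m)$ has a Hausdorff limit $Z$. Then $Z\subseteq X_c$, and the projection of $Z$ contains $D$. Lemma 6 gives $G(h)\subseteq Z$, so $h_m\to h$ along this subsequence.

The last statement follows because $C(\mathcal F)$ is dense in $C$. □

**Lemma 9** *The set $H_{0,\bot}$ is dense in $\mathcal Y$, and $H_1=\mathcal Y^*$. For every pair $(j,i)\ne(0,\bot)$, we have $H_{j,i}\subseteq\mathcal Y^*$, and $C(H_{j,i})$ is definable.*

*Proof.* Take finitely many points on the graph of a target. Some continuous function on $D$ passes through them and, on a small ball away from them, has a zero set with infinitely many components. By o-minimality it is not in $\mathcal F$. This proves density. Definition 7 then gives $H_1=\mathrm{cl}\,\mathcal F=\mathcal Y^*$, and the inclusions follow.

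For $c\in C$, let $U_c$ be the interior of the set of $x\in D$ over which $X_c$ has exactly one point, with last coordinate in $(-1,1)$. Over $U_c$, the compact set $X_c$ is the graph of a continuous function $g_c$. By thinness and (O2), we have $c\in C(\mathcal Y^*)$ exactly when $U_c$ is dense in $D$. In that case $c\in C(g_c)$. So $C(\mathcal Y^*)$ is definable, and so is the relation that $c$ and $c'$ belong to the same $C(h)$.

Consider the sets $H\subseteq\mathcal Y^*$ for which $C(H)$ is definable. They include $\mathcal Y^*$ and each $\mathcal F_i$. They form a Boolean algebra, because the sets $C(h)$ are disjoint. By Lemma 8 they are also closed under closure. Induction on $j$ finishes the proof. □

**Lemma 10** *The rank of the question is at most $d+1$.*

*Proof.* Let $\alpha(c)$ be the least $i$ with $c\in C(\mathcal F_i)$, or $\bot$ if there is none. Then $\alpha$ is definable and equals $a(h)$ on $C(h)$.

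Put $K_0=C$, and let $K_{j+1}$ be the set of points of $K_j$ at which $\alpha|_{K_j}$ is not locally constant. These sets are compact and definable. The set $K_{j+1}$ is covered by the frontiers of the finitely many sets $K_j\cap\alpha^{-1}(i)$. By (O1) the dimension drops at each step, so $K_{d+1}=\emptyset$.

We show that $h\in H_{j+1}$ implies $C(h)\cap K_j\ne\emptyset$. For $j=0$ this is Lemma 9. Suppose it holds for $j$, and let $h\in H_{j+2}$. There are $h_m\in H_{j+1}$ with $h_m\to h$ and $a(h_m)\ne a(h)$. Choose $c_m\in C(h_m)\cap K_j$. As in Lemma 8, a subsequence converges to some $c\in C(h)\cap K_j$. Since $\alpha(c_m)\ne\alpha(c)$, we have $c\in K_{j+1}$.

Hence $H_{d+2}=\emptyset$. □

### 4.4 Libraries That Are Not Tame

In this subsection $D=(0,1)$, and we use the original coordinates.

**Lemma 11** *If $L$ is not o-minimal, then for every $m$ there is a one-parameter law $\mathcal F$ of constant functions such that $(\mathcal F)$ has rank at least $m$.*

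*Proof.* First suppose that every definable subset of $R$ is a finite union of points and intervals. The endpoints are then definable, and each nonempty such set contains a definable real. By the Tarski–Vaught test, the definable reals form an elementary substructure, and this substructure is o-minimal. O-minimality is preserved by elementary equivalence [12], which contradicts our assumption.

So some definable $X\subseteq R$ has infinite boundary, and we may take $X$ bounded. We identify reals with constant functions. If the boundary of $X$ contains an open interval $I$, apply Lemma 1(2) to the sets $I\cap X$ and $I\setminus X$, taken alternately.

Otherwise the boundary is infinite, compact and nowhere dense. Its least accumulation point is definable. Translate this point to $0$, and reflect if necessary so that the set accumulates at $0$ from the right. Intersect with $[0,1/2]$ and add the mirror image about $1/2$. This gives a definable compact nowhere dense set $E\subseteq[0,1]$ that accumulates at both $0$ and $1$.

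Put $E_0=\emptyset$ and $E_1=E$. For $l\ge1$, obtain $E_{l+1}$ from $E_l$ by adding $u+(v-u)E$ for every component $(u,v)$ of $[0,1]\setminus E_l$. Each $E_l$ is definable, compact and nowhere dense.

The endpoints of these components are dense in $E_l$, and each is a limit of new points. Hence $E_l\subseteq\mathrm{cl}(E_{l+1}\setminus E_l)$. Let $A_l=E_{l+1}\setminus E_l$ for $0\le l\le m$, and let $\mathcal F$ be the union of the $A_l$ with $l$ even. Lemma 1(2) applies. □

**Lemma 12** *If $L$ is o-minimal but not tame, there is a definable Lipschitz function $g$ such that no IIM answers the question $(\{g\})$.*

*Proof.* Let $\varphi$ be definable with no recursive bound. By monotonicity, on some interval $[k_0,\infty)$ with $k_0\ge1$ an integer, it is continuous, is at least $1$, and tends to infinity. Put
$$A=\{(0,0)\}\cup\{(1/t,1/\varphi(t))\mid t\ge k_0\},\qquad g(x)=\mathrm{dist}((x,0),A).$$
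The set $A$ is compact, so $0<g(1/k)\le1/\varphi(k)$ for $k\ge k_0$. If $g$ were recursive on $[0,1]$, this would give a recursive bound for $\varphi$. It remains to compute $g$ from an IIM $\mathcal M$ that answers $(\{g\})$.

We use a locking sequence, as in Blum and Blum [2]. There is a finite sequence $\sigma$ of proper examples of $g$ such that $\mathcal M(\sigma\eta)=1$ for every finite sequence $\eta$ of proper examples of $g$. Otherwise we could interleave counterexamples with a proper presentation of $g$ and prevent convergence.

Let $\Lambda$ be the space of $1$-Lipschitz functions $[0,1]\to[0,1]$, with the uniform norm. It is compact, contains $g$, and has computable finite nets of rational polygons. Let $O_\eta$ be the set of $f\in\Lambda$ for which all boxes of $\eta$ are proper examples of $f|_D$. These sets are effectively open, uniformly in $\eta$.

Choose a rational polygon $q$ and a rational $\varepsilon$ with
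$$g\in\{f\in\Lambda\mid\|f-q\|\le\varepsilon\}\subseteq O_\sigma.$$
If $f\neq g$ lies in this ball, then $\mathcal M$ eventually outputs $\bot$ on $\sigma$ followed by a proper presentation of $f$. Therefore
$$\Lambda\setminus\{g\}=\{f\in\Lambda\mid\|f-q\|>\varepsilon\}\ \cup\bigcup_{\mathcal M(\sigma\eta)\ne1}O_\eta .$$
This set is a recursively enumerable union of rational open balls. Given $k$, search for finitely many of them and one further rational ball of radius $1/k$ that together cover $\Lambda$. Such a cover exists by compactness, and can be verified with the finite nets. The further ball contains $g$. Thus $g$ is recursive on $[0,1]$. □

## 5. Comparison of Methods and Machines

**Theorem 1** *Let $L$ be tame, and consider a question whose laws have at most $d$ parameters. Its rank $r$ is at most $d+1$. Some IIM answers it with at most $r$ mind changes, and no method answers it with a smaller bound.*

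*Proof.* By Lemmas 1 and 10, it suffices to construct the IIM. We use the notation of Section 4.3.

First let $H\subseteq\mathcal Y^*$ be such that $C(H)$ is definable. The set
$$W=\{(c,z)\mid c\in\mathrm{cl}\,C(H),\ z\in X_c\}$$
is compact and definable, so $\delta_W$ is recursive by Lemma 5. Say that the examples $w_1,\ldots,w_t$ *exclude* $H$ if
$$\min_{|c|\le1}\ \max_{1\le l\le t}\ \min_{z\in w_l}\ \delta_W(c,z)>0.$$
This condition is semidecidable. It says that no $X_c$ with $c\in\mathrm{cl}\,C(H)$ meets all of $w_1,\ldots,w_t$. By compactness and (P), a presentation of $h$ never excludes $H$ exactly when $C(h)$ meets $\mathrm{cl}\,C(H)$. Lemma 8 therefore gives
$$\text{a presentation of }h\text{ eventually excludes }H\iff h\notin\mathrm{cl}\,H.\tag{1}$$

By Lemma 9 this applies to every $H_{j,i}$ other than $H_{0,\bot}$. Consider the IIM in Fig. 1.

```
Live ← {0, …, d+1} × {1, …, k, ⊥};
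for t = 1 to ∞ do
   read the example w_t;
   for each (j,i) in Live other than (0,⊥), and each s ≤ t do
      if t steps of computation verify that w_1, …, w_s exclude H_{j,i}
         then remove (j,i) from Live;
   j ← the largest first coordinate in Live;
   if exactly one i has (j,i) in Live then output i else output ?;
```

**Fig. 1** The IIM in the proof of Theorem 1.

Let $h$ be the target, and let $j^*$ be the largest $j$ with $h\in H_j$. By (1) and the density of $H_{0,\bot}$, a pair $(j,i)$ stays in *Live* forever exactly when $h\in\mathrm{cl}\,H_{j,i}$. No pair with $j>j^*$ stays, since $H_j$ is closed. The pair $(j^*,a(h))$ stays. No other pair at level $j^*$ stays, since $h\notin H_{j^*+1}$. Hence the IIM converges to $a(h)$.

To attain the bound $r$, remove the pairs with $j>r$ before the first round. Their sets $H_{j,i}$ are empty, so this does not affect convergence. The current level then starts at $r$ or below and never increases. Because *Live* only shrinks, all outputs other than $?$ made at one level are equal. There are $r+1$ levels, and so at most $r$ mind changes. □

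The next theorem carries the refutability of Mukouchi and Arikawa over to laws with real parameters.

**Theorem 2** *Let $L$ be tame and let $\mathcal F$ be a law with $d$ parameters. Then $\mathrm{cl}\,\mathcal F$ is a law whose parameter set has dimension at most $d$, and some IIM refutes $\mathrm{cl}\,\mathcal F$. Moreover, the following are equivalent:*

1. *Some IIM refutes $\mathcal F$.*
2. *Some method refutes $\mathcal F$.*
3. *$\mathcal F$ is closed in $\mathcal Y$.*

*Proof.* By Lemma 8 and the proof of Lemma 9, $\mathrm{cl}\,\mathcal F$ is the definable family $\{g_c\mid c\in C(\mathcal Y^*)\}$. By (1), the IIM that outputs $\bot$ once it has verified that $\mathcal F$ is excluded refutes $\mathrm{cl}\,\mathcal F$. So 3 implies 1, which trivially implies 2.

Suppose that a method refutes $\mathcal F$, and let $h\notin\mathcal F$. The method outputs $\bot$ after finitely many examples of a proper presentation of $h$. These examples define a neighborhood of $h$ that misses $\mathcal F$. So 2 implies 3. □

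We now obtain the characterization.

**Theorem 3** *For every library $L$, the following are equivalent:*

1. *$L$ is tame.*
2. *For every $d$, every question whose laws have at most $d$ parameters is answered by an IIM with at most $d+1$ mind changes.*
3. *There is an $m$ such that, for every one-parameter law $\mathcal F$ on $(0,1)$, some IIM answers $(\mathcal F)$ with at most $m$ mind changes.*

*With methods in place of IIMs, conditions 2 and 3 are each equivalent to o-minimality. For no $L$ and no $d$ can the bound $d+1$ be lowered.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. By Lemmas 1 and 11, condition 3 implies o-minimality, even for methods. For IIMs, Lemma 12 then gives tameness, since $\{g\}$ is a law with one dummy parameter.

If $L$ is merely o-minimal, Section 4.3 still applies. Removing each pair as soon as it is excluded turns the construction of Theorem 1 into a method with at most $d+1$ mind changes. Sharpness is Example 1. □

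In the next theorem, a question is given by formulas for $D$ and for its laws.

**Theorem 4** *Let $L$ be finite and tame.*

1. *If $L$ is uniformly tame, a single machine, given any question and a presentation of any target, converges to the answer.*
2. *The theory of $R_L$ is decidable if and only if an algorithm produces, for every $d$ and every question whose laws have at most $d$ parameters, an IIM answering it with at most $d+1$ mind changes.*

*Proof.* Suppose we have an oracle for the theory. We can find a formula for the set $B$ in (H) by search, because its properties are first-order. Lemmas 7 and 9 then give formulas for the sets $C(H_{j,i})$ and $W$, and emptiness tests give the rank. We need only programs for the finitely many functions $\delta_W$.

(1) By Lemma 5, all this can be done with oracle $\emptyset'$. The limit lemma gives a recursive sequence of programs that is eventually constant, with final value a program for the IIM of Theorem 1. At time $t$, run the current program for a total of $t$ steps on the successive initial segments of the data. Output the last value obtained, or $?$ if there is none. This converges to the answer.

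(2) If the theory is decidable, the search above is effective. Each $\delta_W$ is $1$-Lipschitz, so it can be computed by deciding rational inequalities at rational points.

Conversely, for a sentence $\psi$, let $\mathcal F_\psi$ be the law on $(0,1)$, with no parameters, that is $\{0\}$ if $\psi$ holds and is empty otherwise. Run its IIM on a recursive proper presentation of the zero function. If $\psi$ is false, the IIM eventually outputs $\bot$.

If $\psi$ is true, it never does. For it would later have to output $1$. We could then continue with a presentation of a small nonzero constant and force $\bot$ again, making two mind changes. So the false sentences are recursively enumerable. By negation so are the true ones, and the theory is decidable. □

For $L=\{\exp\}$, part 2 makes the effective construction of these machines equivalent to a positive solution of Tarski's exponential function problem. Their existence is unconditional.

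**Corollary 1** *The library $\{\exp,\arctan,\mathrm{erf},x\mapsto\Gamma(e^x)\}$ is uniformly tame. In particular, take finitely many feedforward architectures on $R^n$, each with at most $d$ unrestricted real weights and biases, and with activations among ReLU, sigmoid, $\tanh$, softplus and GELU. Some IIM converges, with at most $d+1$ mind changes, to the first architecture that realizes the target exactly, or to $\bot$ if none does.*

*Proof.* Van den Dries and Speissegger [5] construct a polynomially bounded o-minimal structure that, together with $\exp$, defines $\Gamma$ on $(0,\infty)$. Its Pfaffian closure defines all four functions. That closure is o-minimal [22], and each function $R\to R$ definable in it is eventually bounded by an iterate of $\exp$ [13]. The four functions are recursive, and the tower function serves as $\tau$. The listed activations are definable, so Theorem 1 applies. □

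The bound also survives random noise.

**Corollary 2** *Let $L$ be tame, let $D$ be the interior of a box, and fix a question whose laws have at most $d$ parameters. Fix positive rationals $v$ and $\varepsilon$. Suppose that $h$ is continuous on $D$, that $(x_t)$ is a dense sequence of rational points of $D$, and that $y_t=h(x_t)+\xi_t$. Here the $\xi_t$ are independent, with mean $0$ and variance at most $v$. There is a machine, independent of $h$, of $(x_t)$ and of the noise laws, that reads the pairs $(x_t,y_t)$ to any precision it asks for. With probability at least $1-\varepsilon$, it converges to $a(h)$ with at most $d+1$ mind changes.*

*Proof.* Enumerate the boxes $I_1,I_2,\ldots$ contained in $D$. At stage $s$, for each $j\le s$, average the first $\lceil2vs^5/\varepsilon\rceil$ values $y_t$ with $x_t\in I_j$. Take a rational $q$ within $1/s$ of the average, and give the box $I_j\times[q-2/s,q+2/s]$ to the IIM of Theorem 1.

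The average of the values $h(x_t)$ lies in $h(I_j)$, because $I_j$ is connected. By Chebyshev's inequality, the box misses the graph with probability at most $\varepsilon/(2s^3)$. So all the boxes meet the graph, except with probability at most $\sum_s\varepsilon/(2s^2)<\varepsilon$.

When they all do, every neighborhood of a point of the graph contains one of them. Then (P) holds, and this is the only property of presentations used by the IIM. □

## 6. Conclusion

We have characterized the libraries of total recursive real-valued functions for which the number of parameters bounds the mind changes a machine needs to select or refute definable laws. They are exactly the tame libraries. For them the sharp bound is $d+1$, and computability costs no extra mind change.

Some knowledge of the domain is necessary. Consider the law $\max(0,1-x/\theta)$ with $\theta>0$, and ask whether a function on an unknown subinterval of $(0,1)$ is a restriction of one of its members. The zero function on $(0,1)$ is not, while the zero function on $(1/k,1)$ is. For large $k$, a locking sequence for the first extends, by proper examples of both, to a presentation of the second. So no method decides this in the limit.

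We leave open whether every o-minimal library of recursive functions is tame. Iterated exponentials may not suffice as bounds, since a transexponential o-minimal structure has recently been announced [25]. We have also given no bound on the time or the precision that the machines need.
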